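\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Lmax}{\Lambda_{\max}}
\newcommand{\Lmin}{\Lambda_{\min}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Reg}{\mathcal{R}_{(K)}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the Regret Bounds for Admission Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General regret bounds for undiscounted reinforcement learning grow with the diameter of the decision process, which for a queue can be exponential in the buffer size $S$. For admission control to an $M/M/c/S$ queue with $m$ job classes, Weber, Bu\v{s}i\'c and Zhu showed that their algorithm UCRL-AC has expected regret $O(S\log T+\sqrt{mT\log T})$, and that $S$ drops out when $c=S$. In this article, we give a short, self-contained proof of their theorem, for the same algorithm and with constants at least as good. It uses no optimism, no concentration inequality and no structure theory of optimal policies. It rests on the fact that the greedy policy of a bias vector does not depend on the arrival rates. As a result, the regret of an episode is at most linear in the estimation error, and only the mean of this error is needed.
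\end{abstract}

\section{Introduction}
In admission control, an operator sees jobs of several classes arrive at a finite queue and must accept or refuse each one on the spot. An accepted job brings a reward, but it may have to wait, and it takes room that a more valuable job could have used. When the arrival rates are unknown, the operator has to learn them while running the system. The revenue lost in the process is the regret.

\citet{wbz} proposed the algorithm UCRL-AC for this problem. Their main result, Theorem 6.2 of their article, bounds its expected regret when policies are computed by Policy Iteration (PI) or by Value Iteration (VI). Our goal is to prove this theorem from first principles, as simply as we can.

\subsection{Related work}
The study of multi-class admission control with known rates goes back to \citet{miller}. \citet{fy} included class-dependent holding costs and described the optimal policies and their bias. Among their results is the bound on the relative bias that makes a diameter-free regret possible.

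For unknown dynamics, UCRL2 \citep{jaksch} plans in the most favorable model of a confidence set. \citet{anselmi} adapted its analysis to a birth-and-death process, and \citet{wbz} followed this route for admission control. Theirs is the only earlier proof of the theorem that we know. It has four parts:
\begin{itemize}[itemsep=0pt]
\item the confidence sets are validated with the inequalities of \citet{bubeck} and \citet{weissman} (their Proposition 4.2);
\item the planning model is shown to be optimistic by constructing randomized policies (their Theorem 4.3);
\item the relative bias is bounded by amending a chain of results of Feinberg and Yang so that it covers state-dependent rates (their Theorem 6.1);
\item the regret is split over three events, and the main term is split again and handled by uniformization (their Lemmas G.1--G.3).
\end{itemize}
Optimism and concentration also underlie the recent work of \citet{chen} on pricing in queues.

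We borrow two known ideas. The first is that the optimal gain and the gain of a greedy policy both lie between the extreme values of the Bellman residual \citep{odoni,hastings,ht}; see \citet{zurek} for a recent use of residuals in sample complexity. The second is that exploration is unnecessary when the unknown input is observed whatever the action. \citet{cohen} point this out for the arrival rate of an $M/M/1$ queue, and \citet{wan} analyze a plug-in method for episodic problems with observed exogenous inputs.

\subsection{Contributions}
\begin{enumerate}[label=(\roman*),wide,labelindent=0pt]
\item We bound the regret of an episode by one inequality that holds whether or not the confidence set contains the true model (Lemma \ref{lem:episode}). This removes the optimism theorem and the splitting over events.
\item We read the required bounds on the relative bias directly from the Bellman equation, by looking at its first negative entry and at its largest entry (Lemma \ref{lem:bias}). This removes the dependence on Feinberg and Yang's theory.
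\item We control the estimators with first and second moments only (Lemma \ref{lem:error}).
\item These three lemmas give the theorem (Theorem \ref{thm:main}). For PI, the factor $1+\Lmax/\mu_{\max}$ disappears from the leading term.
\item For VI, the statement of Weber et al.\ has a term $V$ where their proof yields $SV$. As a supplement, we show that the stated form holds if the queue starts empty and can fail if it starts full (Proposition \ref{prop:printed}).
\end{enumerate}

Section \ref{sec:problem} sets up the problem and Section \ref{sec:background} gives the background. Section \ref{sec:algo} recalls UCRL-AC. We bound the bias in Section \ref{sec:bias} and the regret in Section \ref{sec:regret}, and Section \ref{sec:conclusion} concludes. The proof of the theorem is in Appendices \ref{app:bias}--\ref{app:error}, and the supplement is in Appendix \ref{app:printed}.

\section{Problem Formulation}\label{sec:problem}
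\subsection{Admission Control Problem}
The queue has $c$ servers of rate $\mu$ and room for $S\ge c$ jobs. With $s$ jobs present, departures occur at rate $\mu(s)=\min(s,c)\mu$, and we write $\mu_{\max}=c\mu$. Classes $i=1,\dots,m$ arrive as independent Poisson processes with unknown rates $\lambda^{(i)}=\Lambda p^{(i)}$. Here $p$ is a probability vector, and $\Lambda$ lies in a known interval $[\Lmin,\Lmax]$ with $\Lmin>0$. Every arrival and its class are observed.

Admitting a class $i$ job in state $s<S$ earns a known expected reward $r^{(i)}(s)$. It equals an immediate reward, bounded by some $\Rmax>0$, minus the mean of a non-negative, non-decreasing cost of the waiting time. Since nobody waits when a server is free,
\begin{equation}\label{eq:rewards}
\Rmax\ge r^{(i)}(0)=\dots=r^{(i)}(c-1)\ge r^{(i)}(c)\ge\dots\ge r^{(i)}(S-1).
\end{equation}
We use nothing else about the rewards.

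\subsection{Birth-and-Death Process}
A policy $\pi$ gives the set $\pi(s)$ of classes admitted in state $s$, with $\pi(S)=\emptyset$. Its birth rate and reward rate are
\[
\Lambda^\pi(s)=\sum_{i\in\pi(s)}\lambda^{(i)},\qquad R^\pi(s)=\sum_{i\in\pi(s)}\lambda^{(i)}r^{(i)}(s).
\]
Let $Z^\pi$ be the generator of the queue length $(s_t)$ under $\pi$, and let $\rho^*\ge0$ be the largest long-run average reward of a policy. The regret over a period of length $t$ is $t\rho^*$ minus the sum of the rewards $r^{(i)}(s)$ of the jobs admitted in that period. The initial state is arbitrary unless we say otherwise.

\section{Background}\label{sec:background}
\subsection{Bellman Equation}
For a vector $h$ on $\{0,\dots,S\}$, let $\nabla h(s)=h(s)-h(s+1)$ and $\spn(h)=\max h-\min h$. For every policy $\pi$,
\begin{equation}\label{eq:drift}
(R^\pi+Z^\pi h)(s)=\sum_{i\in\pi(s)}\lambda^{(i)}\big(r^{(i)}(s)-\nabla h(s)\big)+\mu(s)\nabla h(s-1).
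\end{equation}
Terms containing $\nabla h(-1)$ or $\nabla h(S)$ are zero throughout. Whatever the arrival rates, \eqref{eq:drift} is maximized by the \emph{greedy policy} of $h$,
\[
\pi(s)=\{i: r^{(i)}(s)\ge\nabla h(s)\},\qquad s<S.
\]
The maximum is the \emph{residual}
\begin{equation}\label{eq:residual}
g(s)=H_s(\nabla h(s))+\mu(s)\nabla h(s-1),\qquad H_s(x)=\sum_i\lambda^{(i)}\big(r^{(i)}(s)-x\big)^+,\qquad H_S=0.
\end{equation}
The Bellman equation says that $g$ is constant. Dynkin's formula for finite Markov chains, $\E{h(s_t)-h(s_0)}=\mathbb{E}\int_0^t Z^\pi h(s_u)\,du$, expresses the expected reward of any policy $\pi$ as
\begin{equation}\label{eq:dynkin}
\E{\int_0^tR^\pi(s_u)\,du}=\E{\int_0^t(R^\pi+Z^\pi h)(s_u)\,du}-\E{h(s_t)-h(s_0)}.
\end{equation}

\subsection{Policy and Value Iteration}
The algorithm plans with state-dependent rates $\tilde\lambda^{(i)}(s)$ in place of $\lambda^{(i)}$. A tilde marks the quantities computed with these rates, such as $\tilde\Lambda^\pi,\tilde R^\pi,\tilde Z^\pi,\tilde H_s$ and $\tilde g$.

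\begin{definition}[$\varepsilon$-solution]
A pair $(\pi,h)$ is an $\varepsilon$-solution if $\pi$ is the greedy policy of $h$ and $\spn(\tilde g)\le\varepsilon$.
\end{definition}

PI stops at a policy that is greedy for its own bias $h$. Then $\tilde g$ is constant, equal to the gain of that policy, so PI returns a $0$-solution. VI starts from any vector and repeats $h\leftarrow h+\tilde g/U$, with $U=\Lmax+\mu_{\max}$, until the increment has span below $\varepsilon/U$. It returns the greedy policy that produced this increment, so it yields an $\varepsilon$-solution.

\section{UCRL for Admission Control}\label{sec:algo}
We recall the algorithm of \citet{wbz}. Episode $k$ lasts $t_k$ and ends at time $T_k=2^{k-1}t_1$, so that $t_k=T_{k-1}\le2t_{k-1}$ for $k\ge2$. We set $T_0=0$. The confidence levels are $\delta_k=1/(\mu t_k)$, and the algorithm is defined only if $\mu t_1\ge1$, which we assume. We describe episode $k$ and omit its index where possible.

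\subsection{Step 1: Confidence Intervals}
Let $k\ge2$ and $\ell=\log(1/\delta_{k-1})$. Let $\nu=\nu_{k-1}$ be the number of arrivals in episode $k-1$, and let $L_1,L_2,\dots$ be the inter-arrival times, counted from the start of that episode. The estimate of $\Lambda$ and its radius are
\[
\frac1{\hat\Lambda}=\frac1\nu\sum_{j=1}^{\nu}L_j\one\{L_j\le\theta_j\},\qquad
\theta_j=\frac1{\Lmin}\sqrt{\frac{2j}{\ell}},\qquad
\varepsilon_\Lambda=4\frac{\Lmax^2}{\Lmin}\sqrt{\frac{2\ell}{\nu}}.
\]
Let $\hat p$ be the empirical class distribution of all $N$ arrivals before time $T_{k-1}$. Its radius in the norm $\|\cdot\|_1$ is $\varepsilon_p=\sqrt{(2m/N)\log(2/\delta_{k-1})}$.

\subsection{Step 2: Planning Model and Policy}
The planning rates are $\tilde\lambda^{(i)}(s)=\tilde\Lambda\,\tilde p^{(i)}(s)$. The global rate is $\tilde\Lambda=\min(\hat\Lambda+\varepsilon_\Lambda,\Lmax)$. The distribution $\tilde p(s)$ maximizes the class probabilities in decreasing order of $r^{(i)}(s)$, subject to $\|\tilde p(s)-\hat p\|_1\le\varepsilon_p$. In the absence of data, we take $\tilde\Lambda=\Lmax$ (if $k=1$ or $\nu=0$), and $\varepsilon_p=2$ with any $\hat p$ (if $k=1$ or $N=0$).\footnote{Weber et al.\ leave the cases $\nu=0$ and $N=0$ implicit. We read their initialization ``$p_1=1$'' as full mass on the class of highest priority. The formula for $\tilde\Lambda$, which appears in their Appendix H, is also used when the confidence interval misses $[\Lmin,\Lmax]$.}

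As in UCRL2, $\tilde p(s)$ is obtained from $\hat p$ by moving mass $\varepsilon_p/2$, or all that is available, to the best class, starting with the worst classes. Hence every non-empty set of the form $A=\{i:r^{(i)}(s)>y\}$ receives mass $\varphi(A)=\min(1,\hat p(A)+\varepsilon_p/2)$. With $\varphi(\emptyset)=0$, we get for $s<S$
\[
\tilde H_s(x)=\tilde\Lambda\int_x^\infty\varphi\big(\{i:r^{(i)}(s)>y\}\big)\,dy.
\]
The set function $\varphi$ is monotone and does not depend on $s$, so \eqref{eq:rewards} gives:
\begin{equation}\label{eq:monotone}
\tilde H_s(x)\text{ is non-negative and non-increasing in $s$ and in $x$, and }\tilde H_0=\dots=\tilde H_{c-1}.
\end{equation}

The algorithm then computes an $\varepsilon_k$-solution $(\pi_k,h_k)$. For PI, $\varepsilon_k=0$. For VI, $\varepsilon_k=\Rmax/t_k$, as in Appendix G of \citet{wbz}.

\subsection{Step 3: Exploration}
The policy $\pi_k$ is applied for time $t_k$, and all arrivals are recorded. We write $\Delta_k$ for the regret of the episode and $\Reg=\sum_{k=1}^K\E{\Delta_k}$.

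\section{Bounding the Bias}\label{sec:bias}
Given a policy $\pi$, define $\tau$ by $\tau(S)=0$ and $\mu(s)\tau(s-1)=1+\tilde\Lambda^\pi(s)\tau(s)$. For $s<S$, this gives
\begin{equation}\label{eq:tau}
\tau(s)=\frac1{\mu(s+1)}\sum_{q=s+1}^S\ \prod_{j=s+1}^{q-1}\frac{\tilde\Lambda^\pi(j)}{\mu(j+1)}.
\end{equation}
It is the mean time to go from $s+1$ to $s$ in the planning model, and it matters only for VI.

\begin{lemma}\label{lem:bias}
Let $(\pi,h)$ be an $\varepsilon$-solution for the planning model of Step 2. For all $s<S$,
\begin{equation}\label{eq:bias}
-\varepsilon\tau(s)\le\nabla h(s)\le\frac{\Lmax\Rmax+\varepsilon}{\mu(s+1)}.
\end{equation}
If $\varepsilon=0$, then $0\le\nabla h(s)\le\Lmax\Rmax/\mu_{\max}$.
\end{lemma}

The statement for $\varepsilon=0$ is due to \citet{fy} for constant rates and to \citet{wbz} for the planning model. A direct proof is given in Appendix \ref{app:bias}.

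\section{Regret Analysis}\label{sec:regret}
We measure the error of the planning model of episode $k$ by
\[
e_k=|\tilde\Lambda-\Lambda|+\Lambda\max_s\|\tilde p(s)-p\|_1.
\]
The policy $\pi_k$ is greedy for $h_k$ in the true model as well as in the planning model. Its regret is therefore governed by the span of the true residual, which is close to the planned one when $e_k$ is small.

\begin{lemma}\label{lem:episode}
Let $\eta\ge0$ be a constant such that $\nabla h_k\ge-\eta$. Then
\[
\E{\Delta_k}\le t_k\varepsilon_k+t_k(\Rmax+\eta)\,\E{e_k}+\E{h_k(s_{T_k})-h_k(s_{T_{k-1}})}.
\]
\end{lemma}

It remains to bound the mean of $e_k$. We set
\[
G=4\frac{\Lmax^2}{\Lmin\sqrt\Lambda}+\sqrt{m\Lambda},\qquad \LL=\log(2\mu T_K).
\]

\begin{lemma}\label{lem:error}
For $2\le k\le K$, we have $\E{e_k}\le\frac92\,G\sqrt{\LL/t_k}$.
\end{lemma}

The VI bound of Weber et al.\ involves the quantity
\begin{equation}\label{eq:V}
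\max_{s<S}\ \frac{\Lmax\Rmax}{\mu}\sum_{q=s+1}^S\ \prod_{j=s+1}^{q-1}\frac{\tilde\Lambda^{\pi_k}(j)}{\mu(j+1)}.
\end{equation}
Since it varies with the episode, we let $V$ be any constant that bounds it almost surely for $k\le K$.

\begin{theorem}\label{thm:main}
Consider UCRL-AC over $K=1+\log_2(T_K/t_1)$ episodes, from any initial state. With Policy Iteration,
\begin{equation}\label{eq:PI}
\Reg\le 11\,G\Rmax\sqrt{T_K\log(2\mu T_K)}+K\,\frac{S\Lmax\Rmax}{\mu_{\max}}+\rho^*t_1.
\end{equation}
With Value Iteration, however it is initialized,
\begin{equation}\label{eq:VI}
\Reg\le 14\,G(\Rmax+V)\sqrt{T_K\log(2\mu T_K)}+K\Big(\frac{14\rho^*}{\Lambda}+\Rmax+SV\Big)+\rho^*t_1.
\end{equation}
\end{theorem}

The PI bound in Theorem 6.2 of \citet{wbz} is \eqref{eq:PI} with $14(1+\Lmax/\mu_{\max})$ in place of $11$ and with the extra term $K(4/\mu+14/\Lambda)\rho^*$. It therefore follows from \eqref{eq:PI}. In particular, the regret is $O(S\log T_K+\sqrt{mT_K\log T_K})$. When $c=S$, we have $S/\mu_{\max}=1/\mu$, and since $\rho^*\le\Lambda\Rmax$ the bound is uniform in $S$.

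The VI bound derived in their Appendix G is \eqref{eq:VI} with the extra term $4K\rho^*/\mu$, so it follows from \eqref{eq:VI}. The statement of their theorem, however, has $V$ in place of $SV$, and it does not specify the initial state. The next result settles that form. It is not used in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:printed}
(i) If the queue starts empty, \eqref{eq:VI} holds with $V$ in place of $SV$.

(ii) If the queue starts full, this stronger bound can fail, even with $4K\rho^*/\mu$ added.
\end{proposition}

\section{Conclusion and Future Work}\label{sec:conclusion}
The regret bounds of UCRL-AC follow from a bound on the relative bias, Dynkin's formula and a moment computation. The confidence radii enter the proof only as a source of error, so the same bounds hold if they are reduced or set to zero.

The argument needs the data to be unaffected by the policy. This fails when the service rate is unknown or when the true arrival rates depend on the state. It would be useful to know how much of the proof survives in those settings.

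\appendix

\section{Bounds on the Relative Bias}\label{app:bias}
\paragraph{Proof of Lemma \ref{lem:bias}}
\textit{Lower bound.} Let $x$ be the first state with $\nabla h(x)<0$; if there is none, we are done. By \eqref{eq:residual} and \eqref{eq:monotone}, $\tilde g(x)\ge\tilde H_x(0)$. So for $s>x$,
\[
\tilde R^\pi(s)\le\tilde H_s(0)\le\tilde g(x)\le\tilde g(s)+\varepsilon
=\tilde R^\pi(s)-\tilde\Lambda^\pi(s)\nabla h(s)+\mu(s)\nabla h(s-1)+\varepsilon .
\]
Thus $\mu(s)\nabla h(s-1)\ge\tilde\Lambda^\pi(s)\nabla h(s)-\varepsilon$. Since $\tilde\Lambda^\pi(S)=0$, downward induction gives $\nabla h(s)\ge-\varepsilon\tau(s)$ for $x\le s<S$. The entries before $x$ are non-negative.

\textit{Upper bound.} At a state where $h$ is largest, $\tilde Z^\pi h\le0$, so $\tilde g\le\tilde R^\pi\le\Lmax\Rmax$ there. Hence, for all $s<S$,
\[
\mu(s+1)\nabla h(s)\le\tilde g(s+1)\le\Lmax\Rmax+\varepsilon .
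\]

\textit{The case $\varepsilon=0$.} Let $s$ maximize $\nabla h$. If $s+1\ge c$, then $\mu(s+1)=\mu_{\max}$ and \eqref{eq:bias} is the claim. Otherwise $\tilde H_{s+1}=\tilde H_s$, so $\tilde H_{s+1}(\nabla h(s+1))\ge\tilde H_s(\nabla h(s))$ and
\[
0=\tilde g(s+1)-\tilde g(s)\ge(s+1)\mu\nabla h(s)-s\mu\nabla h(s-1)\ge\mu\nabla h(s).
\]
Then $\max\nabla h\le0$, and the claim holds again. \qed

\section{Regret Analysis}\label{app:regret}
\paragraph{Proof of Lemma \ref{lem:episode}}
Condition on the history up to $T_{k-1}$. Let $g$ and $\tilde g$ be the true and planned residuals of $h=h_k$. An optimal policy $\pi^*$ satisfies $R^{\pi^*}+Z^{\pi^*}h\le g$, so dividing \eqref{eq:dynkin} by $t$ and letting $t\to\infty$ gives $\rho^*\le\max g$. The greedy policy satisfies $R^{\pi_k}+Z^{\pi_k}h=g\ge\min g$. Applying \eqref{eq:dynkin} to the episode and averaging over the history, we obtain
\[
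\E{\Delta_k}\le t_k\,\E{\spn(g)}+\E{h(s_{T_k})-h(s_{T_{k-1}})}.
\]

Let $w(s)$ be the vector with entries $(r^{(i)}(s)-\nabla h(s))^+\in[0,\Rmax+\eta]$, and let $w(S)=0$. Then
\[
\tilde g(s)-g(s)=(\tilde\Lambda-\Lambda)\,\langle\tilde p(s),w(s)\rangle+\Lambda\,\langle\tilde p(s)-p,w(s)\rangle .
\]
The first inner product lies in $[0,\Rmax+\eta]$. The second has absolute value at most $\frac12\|\tilde p(s)-p\|_1(\Rmax+\eta)$, because the entries of $\tilde p(s)-p$ sum to zero. Therefore
\[
\spn(g)\le\spn(\tilde g)+\spn(\tilde g-g)\le\varepsilon_k+(\Rmax+\eta)e_k,
\]
which proves the lemma. \qed

\paragraph{Proof of Theorem \ref{thm:main}}
Summing a geometric series gives $\sum_{k=1}^K\sqrt{t_k}\le(1+\sqrt2)\sqrt{T_K}$. Note that $\frac92(1+\sqrt2)<11$.

\textit{Policy Iteration.} Lemma \ref{lem:bias} gives $0\le\nabla h_k\le\Lmax\Rmax/\mu_{\max}$. Admitted jobs thus have non-negative rewards, so $\Delta_1\le\rho^*t_1$. For $k\ge2$, Lemma \ref{lem:episode} with $\eta=0$ and Lemma \ref{lem:error} give
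\[
\E{\Delta_k}\le\tfrac92G\Rmax\sqrt{t_k\LL}+S\Lmax\Rmax/\mu_{\max}.
\]
Summing over $k$ proves \eqref{eq:PI}.

\textit{Value Iteration.} By \eqref{eq:tau} and \eqref{eq:V}, both $\Lmax\Rmax\tau(s)$ and $\Lmax\Rmax/\mu$ are at most $V$. With $\eta_k=V/(\Lmax t_k)$, Lemma \ref{lem:bias} therefore gives $-\eta_k\le\nabla h_k\le V+\eta_k$. Each admitted job earns at least $-\eta_k$, and $\eta_k\E{\nu_k}\le V$, so
\begin{equation}\label{eq:short}
\E{\Delta_k}\le\rho^*t_k+V .
\end{equation}
Call episode $k$ \emph{long} if $k\ge2$ and $\Lambda t_k>14$. For such an episode $\eta_k\le V/14$, and Lemmas \ref{lem:episode} and \ref{lem:error} give
\begin{equation}\label{eq:long}
\E{\Delta_k}\le\Rmax+\tfrac92G\big(\Rmax+\tfrac{V}{14}\big)\sqrt{t_k\LL}+\E{h_k(s_{T_k})-h_k(s_{T_{k-1}})}.
\end{equation}
The last term is at most $SV+S\eta_k$. Since the lengths double, the $\eta_k$ of the long episodes sum to at most $V/7$.

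If no episode is long, \eqref{eq:short} alone proves \eqref{eq:VI}. Otherwise, we use \eqref{eq:long} for the long episodes and \eqref{eq:short} for the others:
\[
\Reg\le\rho^*t_1+V+\tfrac{SV}7+(K-1)\big(\tfrac{14\rho^*}{\Lambda}+\Rmax+SV\big)+11\,G(\Rmax+V)\sqrt{T_K\LL}.
\]
In this case $G^2T_K\LL\ge\Lambda T_K\ge1$, so $V\le GV\sqrt{T_K\LL}$, and \eqref{eq:VI} follows. \qed

\section{Mean Error of the Arrival Rate and the Class Probabilities}\label{app:error}
\paragraph{Proof of Lemma \ref{lem:error}}
Let $t=t_{k-1}$ and $n=\Lambda t\ge\Lambda t_k/2$. Since $T_K\ge2t$, we have $\LL\ge1+\ell\ge1$. The counts $\nu$ and $N$ are Poisson with means $n$ and $\Lambda t_k$. A Poisson variable $X$ of mean $a$ satisfies $\E{1/(X+1)}\le1/a$, hence
\begin{equation}\label{eq:poisson}
\E{(X+1)^{-1/2}}\le a^{-1/2}.
\end{equation}

\textit{Class probabilities.} Given $N\ge1$, the mean of $\|\hat p-p\|_1$ is at most $\sum_i\sqrt{p^{(i)}/N}\le\sqrt{m/N}$, and $\varepsilon_p\le\sqrt{2m\LL/N}$. As $1/N\le2/(N+1)$, the conditional mean of $\max_s\|\tilde p(s)-p\|_1$ is at most $(2+\sqrt2)\sqrt{m\LL/(N+1)}$. This also holds for $N=0$, since the distance never exceeds $2$. By \eqref{eq:poisson},
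\begin{equation}\label{eq:errp}
\Lambda\,\E{\max_s\|\tilde p(s)-p\|_1}\le\tfrac92\sqrt{m\Lambda\LL/t_k}.
\end{equation}

\textit{Global rate.} Let $Y=t-\sum_{j\le\nu}L_j\one\{L_j\le\theta_j\}\in[0,t]$ be the time that the estimator discards, so that $\hat\Lambda=\nu/(t-Y)$ for $\nu\ge1$. The number $\bar\Lambda=\min(\hat\Lambda,\Lmax)$ satisfies $\bar\Lambda(t-Y)\le\nu$, so
\[
\min(\nu/t,\Lambda)\le\bar\Lambda\le\nu/t+\Lmax Y/t .
\]
Since $\bar\Lambda\le\tilde\Lambda\le\bar\Lambda+\varepsilon_\Lambda$, we get
\begin{equation}\label{eq:three}
|\tilde\Lambda-\Lambda|\le\Big|\frac\nu t-\Lambda\Big|+\Lmax\frac Yt+8\frac{\Lmax^2}{\Lmin}\sqrt{\frac{\ell}{\nu+1}} .
\end{equation}
This also holds for $\nu=0$, because then $Y=t$.

The discarded time consists of the time since the last arrival, whose mean is at most $1/\Lambda$, and of the truncated inter-arrival times. The event $\{j\le\nu+1\}$ depends only on $L_1,\dots,L_{j-1}$, and $\E{L_j^2}=2/\Lambda^2$. Therefore
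\[
\E{\sum_{j\le\nu}L_j\one\{L_j>\theta_j\}}\le\E{\sum_{j\le\nu+1}\frac{L_j^2}{\theta_j}}
\le\frac{\sqrt{2\ell}}{\Lambda}\,\E{\sum_{j\le\nu+1}\frac1{\sqrt j}}\le\frac{2\sqrt{2\ell(n+1)}}{\Lambda}.
\]
For $n\ge1$ this gives $\E{Y/t}\le(1+4\sqrt\ell)/\sqrt n$. For $n<1$ the same bound holds because $Y\le t$.

We now take means in \eqref{eq:three}, using $\E{|\nu/t-\Lambda|}\le\Lambda/\sqrt n$ and \eqref{eq:poisson}. By Cauchy--Schwarz, $2+12\sqrt\ell\le\sqrt{148(1+\ell)}$, and $2\cdot148\le18^2$. Hence
\begin{equation}\label{eq:errL}
\E{|\tilde\Lambda-\Lambda|}\le\frac{\Lmax^2}{\Lmin}\cdot\frac{2+12\sqrt\ell}{\sqrt n}\le18\,\frac{\Lmax^2}{\Lmin}\sqrt{\frac{\LL}{\Lambda t_k}} .
\end{equation}
Adding \eqref{eq:errp} and \eqref{eq:errL} proves the lemma. \qed

\section{The Factor $S$ for Value Iteration}\label{app:printed}
\paragraph{Proof of Proposition \ref{prop:printed}}
\textit{For (i).} The case $K=1$ is \eqref{eq:short}, so let $K\ge2$. Set
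\[
\Phi(s)=\sum_{j=1}^s\frac1{\mu(j)},\qquad D_k=\Phi(s_{T_k})-\Phi(s_{T_{k-1}}),\qquad\bar\tau=\frac V{\Lmax\Rmax}.
\]
The queue starts empty, so $\sum_kD_k\ge0$, that is, $\sum_kD_k^-\le\sum_kD_k^+$. In a long episode $\varepsilon_k\le\Lmax\Rmax/14$, and \eqref{eq:bias} gives
\begin{equation}\label{eq:boundary}
h_k(s_{T_k})-h_k(s_{T_{k-1}})\le\tfrac{15}{14}\Lmax\Rmax D_k^-+\eta_k\nu_k .
\end{equation}
The last term has mean at most $V$. We claim that for every $k\le K$,
\begin{equation}\label{eq:claim}
\E{D_k^+}\le5\,\bar\tau\,G\sqrt{t_k\LL}.
\end{equation}
Granting this, we insert \eqref{eq:boundary} into \eqref{eq:long}, use \eqref{eq:short} for the other episodes, and sum:
\[
\Reg\le\rho^*t_1+K\big(\tfrac{14\rho^*}\Lambda+\Rmax+V\big)+(1+\sqrt2)\Big(\tfrac92\Rmax+\big(\tfrac9{28}+\tfrac{75}{14}\big)V\Big)G\sqrt{T_K\LL}.
\]
Since $(1+\sqrt2)(\frac9{28}+\frac{75}{14})<14$, this proves (i).

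To prove \eqref{eq:claim}, condition on the history up to $T_{k-1}$ and write $\pi=\pi_k$ and $x=s_{T_{k-1}}$. We have $\Lambda^\pi\le\tilde\Lambda^\pi+e$, where $e=e_k$ for $k\ge2$. For $k=1$ we can take $e=0$, since then $\tilde\Lambda^\pi(s)=\Lmax$ whenever $\pi(s)\ne\emptyset$. Let $f(s)=\sum_{j=x}^{s-1}\tau(j)$, which is zero for $s\le x$. Since $1/\mu(j+1)\le\tau(j)\le\bar\tau$, we have $D_k^+\le f(s_{T_k})$. For $s>x$, the recursion defining $\tau$ and the inequality $\tau(s-1)\le f(s)$ give
\begin{align*}
Z^\pi(f^2)(s)&=2f(s)\big(\Lambda^\pi(s)\tau(s)-\mu(s)\tau(s-1)\big)+\Lambda^\pi(s)\tau(s)^2+\mu(s)\tau(s-1)^2\\
&\le2f(s)(e\bar\tau-1)+\tau(s-1)+2\Lmax\bar\tau^2\\
&\le 2e\bar\tau f(s)+2\Lmax\bar\tau^2 .
\end{align*}
The last bound also holds for $s\le x$, where $Z^\pi(f^2)(s)\le\Lmax\bar\tau^2$.

Let $y(u)$ be the conditional mean of $f(s_{T_{k-1}+u})^2$, and let $\psi(v)=2e\bar\tau\sqrt v+2\Lmax\bar\tau^2$. Then $y(0)=0$, and $y'\le\psi(y)$ by Dynkin's formula and Jensen's inequality. The function $z(u)=\bar\tau^2(eu+\sqrt{2\Lmax u})^2$ satisfies $z(0)=0$ and $z'\ge\psi(z)$. Thus
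\[
\int_0^{y(u)}\frac{dv}{\psi(v)}\le u\le\int_0^{z(u)}\frac{dv}{\psi(v)},
\]
so $y\le z$ and $\E{D_k^+}\le\bar\tau\,(t_k\E{e}+\sqrt{2\Lmax t_k})$. Lemma \ref{lem:error} and the inequality $\sqrt{2\Lmax}\le G/2$ now give \eqref{eq:claim}.

\textit{For (ii).} Take $m=c=1$, $\mu=2$, $\Lmin=\Lambda=\Lmax=1$ and $t_1=1$. With immediate reward $1$ and a holding cost of $2$ per unit of waiting time, $r^{(1)}(s)=1-s$. By \eqref{eq:V}, we can take $V=1$ for every $S$. Admitting only into the empty queue has gain $2/3$, so $2/3\le\rho^*\le1$. The bound with $V$ in place of $SV$ is then $O(\sqrt{T_K\log T_K})$ uniformly in $S$, with or without the term $4K\rho^*/\mu$. Fix $K$ so large that it is below $T_K/2$ for all $S$.

From a full queue, no positive reward is earned before $S$ departures have occurred. The expected reward up to time $T_K$ is therefore at most $T_K\,\mathbb{P}(X\ge S)$, where $X$ is Poisson with mean $2T_K$. This tends to zero as $S\to\infty$, so $\Reg>T_K/2$ for large $S$. \qed

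\end{document}
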